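\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Proximal-gradient dynamics with hidden acceleration and Hessian driven damping: convergence without convexity and without parameter restrictions}
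\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the dynamical system
\[
\left\{\begin{array}{l}
\dot x(t)+x(t)\in\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0
\end{array}\right.
\]
for a proper, lower semicontinuous function $f$ which need not be convex or even weakly convex, so that its proximal operator is set-valued and discontinuous. Bo\c t and Csetnek proved convergence for convex $f$ and restricted parameters. We prove, under a Kurdyka--\L{}ojasiewicz assumption, that bounded trajectories converge for all positive $a$, $b$ and $\gamma$. For definable data, $\Phi$ may be nonsmooth as well. If $\Phi$ has a locally Lipschitz Hessian, the trajectories have finite length and their limits are critical points of $f+\Phi$; this is false for H\"older continuous Hessians. Convergence itself fails for $a=0$, so it is an effect of the damping. We also prove existence of trajectories and convergence rates.

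\section{Introduction}

Alvarez, Attouch, Bolte and Redont \cite{AABR} observed that an inertial gradient system with Hessian driven damping can be rewritten as two coupled first order equations in which neither the acceleration nor the Hessian appears. To handle convex constraints they merged these equations with the gradient-projection dynamics studied in \cite{Antipin,Bolte}. Bo\c t and Csetnek \cite{BC} replaced the projection by a proximal operator, and attached to the problem of minimizing $f+\Phi$ over $\R^n$ the system
\begin{equation}\label{eq:BC}
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0.
\end{array}\right.
\end{equation}
Their main theorem says that a bounded trajectory has finite length and that $x(t)$ tends to a critical point of $f+\Phi$. It assumes that $f$ is convex, that $\nabla\Phi$ is $L$-Lipschitz, that $f+\Phi$ is bounded below, that
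\begin{equation}\label{eq:H}
H(u,v,w)=(f+\Phi)(u)+\frac1{2\gamma}\|u-v\|^2+\frac1{2\gamma a}\|av+bw\|^2
\end{equation}
has the Kurdyka--\L{}ojasiewicz (KL) property, and that $a,b,\gamma>0$ satisfy
\begin{equation}\label{eq:param}
\begin{aligned}
&2\gamma L(|1-a|+\gamma L)+|1-a|+\gamma L+b\gamma L<1,\\
&ab+\tfrac a2\big(1+|1-a|+\gamma L+b\gamma L\big)<b .
\end{aligned}
\end{equation}

Related work on proximal-gradient dynamics keeps the convexity of $f$. This is so for the KL analyses of the forward-backward system, which is \eqref{eq:BC} with $a=0$ and $y\equiv0$, in \cite{BCfb}, and of its second order version in \cite{BCL}. It is also so in the work of Gokhale, Davydov and Bullo \cite{GDB}, who showed that $f+\Phi$ decreases along the forward-backward system for every $\gamma>0$. Work on Hessian driven damping for nonconvex objectives has concentrated on the case $f=0$. Castera, Bolte, F\'evotte and Pauwels \cite{CBFP} treat locally Lipschitz definable $\Phi$, and further convergence results and rates are given in \cite{MFO,AMT}. Niu \cite{Niu} has recently analyzed a flow for smooth differences of convex functions with one strongly convex component. We know of no convergence theorem for \eqref{eq:BC} that admits the $\ell_0$ penalty, a rank constraint or a discrete feasible set, although such terms are routine for algorithms in discrete time \cite{BST}.

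In continuous time the obstacle is that the proximal operator of a nonconvex function jumps. The analysis in \cite{BC} differentiates $\dot x+x$, which is no longer possible. Moreover, \eqref{eq:BC} becomes a differential inclusion. We call its solutions \emph{exact trajectories}, and we use the word \emph{trajectory} for the solutions of the larger inclusion obtained by taking the convex hull of the proximal set. For $f$ bounded below or convex, and under a KL assumption, we prove the following for \emph{all} $a,b,\gamma>0$ (Theorem \ref{th:main}).
\begin{itemize}
\item Every bounded trajectory converges. If $f$ and $\Phi$ are definable, $\Phi$ need only be locally Lipschitz.
\item Suppose that $\nabla^2\Phi$ is locally Lipschitz, or that $\gamma L<|1-a|$, or that $f$ is convex. Then bounded trajectories have finite length, and the exact ones converge to critical points.
\end{itemize}
This contains the theorem of \cite{BC}. If $\nabla\Phi$ is $L$-Lipschitz, trajectories exist from every initial point. Exact ones exist if in addition $\Phi$ is of class $C^2$ and $a+\gamma L<1$, a range which contains \eqref{eq:param}. Three examples mark the limits of these statements. Convergence fails for $a=0$. Exact trajectories may fail to exist whenever $a+\gamma L>1$. Finally, no H\"older condition on $\nabla^2\Phi$ can replace the Lipschitz condition.

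The proof has two parts. In the first we build an energy whose dissipation is the sum of a Fenchel--Young gap and a multiple of $\|\dot y\|^2$, and we apply the KL inequality to it. The use of convexity along the segment from $x$ to $\dot x+x$ is in the spirit of \cite{GDB}, and gap functions are classical for best-response dynamics \cite{HS}. This dissipation does not bound $\|\dot x\|$ pointwise, so it leaves open that $x$ chatters forever near a noncritical point. The second part excludes this by a regularity estimate in time. It combines a two-point inequality for the dissipation, a blow-up argument, and the method of touching by parabolas known from elliptic equations \cite{CC}.

\section{Preliminaries}

We write $\partial$ for the limiting subdifferential \cite{RW}, which for convex functions is the usual one, and $\crit F=\{w:0\in\partial F(w)\}$. For a locally Lipschitz function, $\partial^\circ$ denotes the Clarke subdifferential, that is, the convex hull of the limits of nearby gradients. It is locally bounded and has a closed graph. The letters $C$ and $c$ denote positive constants which may change from line to line.

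For $\eta>0$ let $\Theta_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to[0,+\infty)$ which vanish at $0$ and are of class $C^1$ with $\varphi'>0$ on $(0,\eta)$.

\begin{definition}
A proper lower semicontinuous function $F$ has the \emph{KL property} at $\bar w\in\dom\partial F$ if there are $\eta>0$ and $\varphi\in\Theta_\eta$ such that
\begin{equation}\label{eq:KL}
\varphi'\big(F(w)-F(\bar w)\big)\dist(0,\partial F(w))\ge1
\end{equation}
for all $w$ near $\bar w$ with $0<F(w)-F(\bar w)<\eta$. It has \emph{exponent} $\theta\in(0,1)$ at $\bar w$ if one can take $\varphi(s)=Cs^{1-\theta}$.
\end{definition}

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{l:unif}
Let $F$ be constant on a compact set $\Omega$ and have the KL property at each point of $\Omega$. Then there are $\varepsilon,\eta>0$ and $\varphi\in\Theta_\eta$ such that \eqref{eq:KL} holds whenever $\bar w\in\Omega$, $\dist(w,\Omega)<\varepsilon$ and $0<F(w)-F(\bar w)<\eta$.
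\end{lemma}

The word \emph{definable} refers to a fixed o-minimal structure on the real field, for instance that of the semi-algebraic sets. Part (a) of the next lemma is \cite[Theorem 5.8]{DDKL}. Part (b) is the nonsmooth KL inequality of \cite{BDLS} (Theorem 11 and Corollary 12 in the arXiv version). The function $\varphi$ can be taken concave because a definable $\varphi'$ is monotone near $0$.

\begin{lemma}\label{l:def}
Let $K:\R^m\to\R$ be locally Lipschitz and definable.
\begin{enumerate}
\item[(a)] If $w(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}K(w(t))=\ip{w^*}{\dot w(t)}$ for all $w^*\in\partial^\circ K(w(t))$.
\item[(b)] For every ball $B$ and every $k\in\R$ there are $\eta>0$ and $\varphi\in\Theta_\eta$ such that $\varphi'(K(w)-k)\|w^*\|\ge1$ whenever $w\in B$, $0<K(w)-k<\eta$ and $w^*\in\partial^\circ K(w)$. If $K$ is semi-algebraic, one can take $\varphi(s)=Cs^{1-\theta}$ for some $\theta\in(0,1)$.
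\end{enumerate}
\end{lemma}

The chain rule in (a) also holds for $C^1$ functions and for finite convex functions.

Throughout the paper $f:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, $\gamma>0$, and
\begin{equation}\label{eq:pb}
f+\tfrac1{2\gamma'}\|\cdot\|^2\ \text{ is bounded below for some }\gamma'>\gamma .
\end{equation}
If $f$ is bounded below or convex, this holds for every $\gamma>0$. Under \eqref{eq:pb} the mapping
\[
\prox_{\gamma f}(p)=\argmin_{w\in\R^n}\Big\{f(w)+\frac1{2\gamma}\|w-p\|^2\Big\}
\]
has nonempty compact values and a closed graph \cite[Theorem 1.25]{RW}. Every $z\in\prox_{\gamma f}(p)$ satisfies $p-z\in\gamma\partial f(z)$ and, by comparison with a fixed point of $\dom f$, also $\|z\|\le C(1+\|p\|)$. With $*$ denoting Fenchel conjugation, put
\[
g=\big(\gamma f+\tfrac12\|\cdot\|^2\big)^{**},\qquad f_\gamma=\tfrac1\gamma\big(g-\tfrac12\|\cdot\|^2\big).
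\]
The function $f_\gamma$ is the \emph{proximal hull} of $f$. It equals $f$ when $f+\frac1{2\gamma}\|\cdot\|^2$ is convex. The convex function $g^*(p)=\max_w\{\ip pw-\gamma f(w)-\frac12\|w\|^2\}$ is finite, it is definable if $f$ is, and by \cite[Example 10.32]{RW}
\begin{equation}\label{eq:conv}
\partial g^*(p)=\conv\prox_{\gamma f}(p).
\end{equation}

We end with some facts on functions of one variable. For $s<t$, a continuous real function $W$ and a continuous curve $X$, set
\begin{align*}
\HH(W;s,t)&=\frac{t-s}2\big(W(s)+W(t)\big)-\int_s^tW(\tau)\,d\tau,\\
\VV(X;s,t)&=\int_s^t\big(\|X(\tau)-X(s)\|^2+\|X(\tau)-X(t)\|^2\big)\,d\tau\ \ge\ \frac{t-s}2\|X(t)-X(s)\|^2 .
\end{align*}
The functional $\HH$ vanishes on affine functions. If $W$ has a second order Taylor expansion at $s$, then $\HH(W;s,s+\delta)=\ddot W(s)\delta^3/12+o(\delta^3)$, with no error term for quadratic $W$. Hence, by mollification, $W$ is convex if $\HH(W;s,t)\ge0$ whenever $0<t-s\le1$. A convex function on $\R$ which is bounded above is constant. The next lemma reaches this conclusion using long intervals only.

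\begin{lemma}\label{l:liou}
Let $W:\R\to(-\infty,0]$ be continuous. Suppose that for every $s\in\R$ the numbers $\HH(W;s-\ell,s+\ell)$, $\HH(W;s-\ell,s)$ and $\HH(W;s,s+\ell)$ are nonnegative for all sufficiently large $\ell$. Then $W$ is constant.
\end{lemma}

\begin{proof}
Let $m_s(\ell)$ be the mean value of $W$ on $[s-\ell,s+\ell]$. Differentiation gives
\[
m_s'(\ell)=\frac{\HH(W;s-\ell,s+\ell)}{2\ell^2},\qquad
\frac d{d\ell}\,\frac{m_s(\ell)-W(s)}{\ell}=\frac{\HH(W;s-\ell,s)+\HH(W;s,s+\ell)}{\ell^3}.
\]
By the first identity, $m_s$ is eventually nondecreasing and has a finite limit $\beta_s\le0$. Since $W\le0$, we have $(\ell+d)\,m_s(\ell+d)\le\ell\, m_{s'}(\ell)$ with $d=|s-s'|$. Thus $\beta_s=\beta$ does not depend on $s$. By the second identity, $(m_s(\ell)-W(s))/\ell$ is eventually nondecreasing. It tends to $0$, so it is eventually nonpositive, and therefore $W(s)\ge\beta$ for every $s$. As $m_0(\ell)\le\beta$ for all large $\ell$, we conclude that $W\equiv\beta$.
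\end{proof}

\section{Asymptotic analysis}

Let $a,b>0$, let $f$ and $\gamma$ satisfy \eqref{eq:pb}, and let $\Phi:\R^n\to\R$ be either of class $C^1$, or locally Lipschitz and definable. We consider the system
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
\dot x(t)+x(t)\in\conv\prox_{\gamma f}\big[x(t)-\gamma\xi(t)-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0,\\
x(0)=x_0,\quad y(0)=y_0 .
\end{array}\right.
\end{equation}
A \emph{trajectory} is a locally absolutely continuous pair $(x,y)$ on $[0,+\infty)$ which satisfies \eqref{eq:sys} almost everywhere for some measurable selection $\xi(t)\in\partial^\circ\Phi(x(t))$. It is \emph{exact} if it satisfies \eqref{eq:sys} with ``$\conv$'' deleted. For convex $f$ and smooth $\Phi$, both notions reduce to that of a solution of \eqref{eq:BC}.

We use the notation
\[
h=\tfrac12\|\cdot\|^2-\gamma\Phi,\qquad v=\dot y=-ax-by,\qquad p=x-\gamma\xi+v,\qquad z=\dot x+x .
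\]
Then $g-h=\gamma(f_\gamma+\Phi)$, and by \eqref{eq:conv} we have almost everywhere
\begin{equation}\label{eq:sys2}
z\in\partial g^*(p),\qquad p-v\in\partial^\circ h(x),\qquad \dot v=-a\dot x-bv .
\end{equation}

We first settle existence. The argument for strong convergence in part (b) adapts that of Bressan, Cellina and Colombo \cite{BCC} for cyclically monotone inclusions.

\begin{proposition}\label{p:ex}
Suppose that $\|w^*\|\le C(1+\|w\|)$ for all $w\in\R^n$ and $w^*\in\partial^\circ\Phi(w)$, and let $x_0,y_0\in\R^n$.
\begin{enumerate}
\item[(a)] System \eqref{eq:sys} has a trajectory.
\item[(b)] If $\Phi$ is of class $C^2$ and $A(w):=(1-a)I-\gamma\nabla^2\Phi(w)$ is positive definite for every $w$, then it has an exact trajectory.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the following closure property. Let $z_k\in\partial g^*(p_k)$ almost everywhere, let $z_k\rightharpoonup z$ and $p_k\rightharpoonup p$ in $L^2(0,T)$, and let $\int_0^T\ip{p_k}{z_k}\to\int_0^T\ip pz$. Weak lower semicontinuity gives $\int_0^T(g(z)+g^*(p)-\ip pz)\le0$. The integrand is nonnegative, so $z\in\partial g^*(p)$ almost everywhere.

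Assume first that $\Phi$ is of class $C^1$. Given $k\ge1$, put $t_i=i/k$ and solve successively on the intervals $[t_i,t_{i+1})$, starting from $(x_0,y_0)$, the linear equations
\[
\dot x_k+x_k=z_k,\qquad \dot y_k+ax_k+by_k=0 .
\]
Here $z_k$ is constant on $[t_i,t_{i+1})$ with value in $\prox_{\gamma f}(p_k(t_i))$, and $p_k=(1-a)x_k-\gamma\nabla\Phi(x_k)-by_k$. By linear growth and Gronwall's lemma, $x_k$, $y_k$ and their derivatives are bounded on bounded intervals, uniformly in $k$. Along a subsequence, $(x_k,y_k)\to(x,y)$ locally uniformly and $z_k\rightharpoonup z=\dot x+x$ in every $L^2(0,T)$. The step functions with values $p_k(t_i)$ converge locally uniformly to $p$. By the closure property, $(x,y)$ is a trajectory.

Under the assumptions of (b), sum the subgradient inequalities for $g^*$ over the grid. For every integer $T$ this gives
\[
\int_0^T\ip{z_k}{\dot p_k}\le g^*(p_k(T))-g^*(p_k(0))\ \longrightarrow\ g^*(p(T))-g^*(p(0))=\int_0^T\ip z{\dot p}.
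\]
Now $\dot p_k=A(x_k)(z_k-x_k)-b\dot y_k$, and $A(x_k)$, $x_k$ and $\dot y_k$ converge uniformly on $[0,T]$. Hence $\limsup_k\int_0^T\ip{A(x)z_k}{z_k}\le\int_0^T\ip{A(x)z}z$. Since $A(x(\cdot))$ is uniformly positive definite on $[0,T]$, it follows that $z_k\to z$ strongly in $L^2(0,T)$, and almost everywhere along a subsequence. The graph of $\prox_{\gamma f}$ is closed, so the trajectory is exact.

Finally let $\Phi$ be locally Lipschitz and definable. Take mollifications $\Phi_k$ of $\Phi$ at scale $1/k$, corresponding trajectories $(x_k,y_k)$, and $\xi_k=\nabla\Phi_k(x_k)$. The same compactness argument applies, and we may assume that $\xi_k\rightharpoonup\xi$ in every $L^2(0,T)$. Since $\partial^\circ\Phi$ is upper semicontinuous with convex values, $\dist(\xi_k(t),\partial^\circ\Phi(x(t)))\to0$, and Mazur's lemma gives $\xi\in\partial^\circ\Phi(x)$ almost everywhere. By Lemma \ref{l:def}(a),
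\[
\int_0^T\ip{\xi_k}{\dot x_k}=\Phi_k(x_k(T))-\Phi_k(x_0)\ \longrightarrow\ \Phi(x(T))-\Phi(x_0)=\int_0^T\ip\xi{\dot x}.
\]
All other terms of $\ip{p_k}{z_k}$ have a uniformly convergent factor, so the closure property applies again.
\end{proof}

\subsection{Convergence of the trajectories}

In the lemmas of this subsection, $(x,y)$ is a trajectory with $x$ bounded, and $\omega(x)$ is the set of cluster points of $x(t)$ as $t\to+\infty$. The equation $\dot y+by=-ax$ shows that $y$ is bounded. Hence $v$, $p$, $z$ and $g(z)=\ip pz-g^*(p)$ are essentially bounded, and $x$ and $v$ are Lipschitz. We introduce the bounded curves
\[
q=\prox_{g^*}(p+x),\qquad u=p+x-q,\qquad\text{so that}\qquad u\in\partial g^*(q),\quad u-x=p-q .
\]
As in the Br\o ndsted--Rockafellar principle \cite{BR}, $(u,q)$ will be a point of the graph of $\partial g$ close to $(x,p)$. Fix $R$ with $\|p\|,\|q\|\le R$. Since $g(x(t))$ may be infinite, we use in its place the solution $r$ of
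\[
\dot r+r=g(z),\qquad r(0)=\max_{\|w\|\le R}\{\ip w{x_0}-g^*(w)\}.
\]
For $\|w\|\le R$ put $\Delta_w(t)=r(t)+g^*(w)-\ip w{x(t)}$. The gap, the energy and the dissipation are
\[
\Delta(t)=\Delta_{p(t)}(t),\qquad E=r-h(x)+\frac1{2a}\|v\|^2,\qquad D=\Delta+\frac ba\|v\|^2 .
\]

\begin{lemma}\label{l:en}
The following statements hold.
\begin{enumerate}
\item[(a)] For $\|w\|\le R$ the function $t\mapsto e^t\Delta_w(t)$ is nonnegative and nondecreasing. Moreover, $0\le\Delta_{q(t)}(t)\le\Delta(t)-\|p(t)-q(t)\|^2$.
\item[(b)] Almost everywhere, $\dot r=\ip p{\dot x}-\Delta$ and $\dot E=-D$.
\item[(c)] $E$ decreases to a finite limit $E_\infty$, $D\in L^1(0,+\infty)$ and $v(t)\to0$.
\item[(d)] If $\nabla\Phi$ is locally Lipschitz, then $\Delta$ is Lipschitz, $D(t)\to0$, and $\dot\Delta+\Delta=\ip{\dot x}{\dot p}$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Delta_w(0)\ge0$ and $\dot\Delta_w+\Delta_w=g(z)+g^*(w)-\ip wz\ge0$. Since $u\in\partial g^*(q)$,
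\[
\Delta_p-\Delta_q=g^*(p)-g^*(q)-\ip{p-q}x\ge\ip{u-x}{p-q}=\|p-q\|^2 .
\]
(b) The first identity follows from $g(z)=\ip pz-g^*(p)$. Together with \eqref{eq:sys2} and the chain rule it gives
\[
\dot E=\ip p{\dot x}-\Delta-\ip{p-v}{\dot x}-\ip v{\dot x}-\frac ba\|v\|^2=-D .
\]
(c) $E$ is bounded and $D\ge\frac ba\|v\|^2$. The function $\|v\|^2$ is therefore integrable. It is also Lipschitz, so it tends to $0$.

(d) Here $p$ is Lipschitz, hence so are $\Delta$ and $D$, and $D\to0$. The identity follows from (b) and $\frac d{dt}g^*(p)=\ip z{\dot p}$.
\end{proof}

Our KL assumption is that one of the following holds.
\begin{itemize}
\item[(K1)] $\nabla\Phi$ is locally Lipschitz, and $f_\gamma+\Phi$ has the KL property at each point of $\omega(x)\cap\crit(f_\gamma+\Phi)$.
\item[(K2)] $f$ and $\Phi$ are definable.
\end{itemize}
Put $\EE=E-E_\infty$ and $d_j=\int_j^{j+1}D=\EE(j)-\EE(j+1)$.

\begin{lemma}\label{l:KL}
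Assume (K1) or (K2). There are $T\ge0$, $\eta>\EE(T)$ and $\psi\in\Theta_\eta$ such that
\begin{enumerate}
\item[(a)] $\psi'(\EE(t))\sqrt{D(t)}\ge1$ for all $t\ge T$ with $\EE(t)>0$;
\item[(b)] $\sum_{j\ge m}\sqrt{d_j}\le2\psi(\EE(m-1))$ for all integers $m\ge T+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We claim that there are a function $k(t)$, constants $C_1\ge1$ and $\eta>0$, and $\varphi\in\Theta_\eta$ such that, for large $t$,
\begin{equation}\label{eq:k}
|k-E|\le C_1D,\qquad\text{and}\qquad C_1\varphi'(k-E_\infty)\sqrt D\ge1\ \text{ if }\ 0<k-E_\infty<\eta .
\end{equation}
Recall that $\|u-x\|^2=\|p-q\|^2\le\Delta$ and $0\le\Delta_q\le\Delta$.

Under (K1) take $G=g-h$ and $k=G(u)$. We have $g(u)=\ip qu-g^*(q)=r-\Delta_q+\ip q{u-x}$ and $\nabla h(x)=p-v$. Thus
\[
G(u)=r-h(x)-\Delta_q+\ip{q-p+v}{u-x}+O(\|u-x\|^2)=E+O(D).
\]
Moreover, $q-\nabla h(u)\in\partial G(u)$ and $\|q-\nabla h(u)\|\le C\sqrt D$. Let $x(t_i)\to\bar w$ with $t_i\to+\infty$. Since $D\to0$, we get $u(t_i)\to\bar w$ and $q(t_i)\to\nabla h(\bar w)$. Hence $\bar w\in\partial g^*(\nabla h(\bar w))$, that is, $\bar w\in\crit G$. The formula $g(u)=\ip qu-g^*(q)$ then shows that $G(u(t_i))\to G(\bar w)$. So $G\equiv E_\infty$ on the compact set $\omega(x)\subseteq\crit G$. As $\dist(u(t),\omega(x))\to0$, Lemma \ref{l:unif} gives \eqref{eq:k}.

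Under (K2) we use a primal-dual function of the kind familiar from d.c.\ programming (see \cite{BB}), namely
\[
K(w,w')=\ip w{w'}-h(w)-g^*(w').
\]
It is locally Lipschitz and definable. Take $k=K(x,q)=E-\Delta_q-\frac1{2a}\|v\|^2$. The two nonsmooth terms of $K$ depend on separate variables, so
\[
\partial^\circ K(x,q)=(q-\partial^\circ h(x))\times(x-\partial g^*(q))\ni(q-p+v,\,x-u).
\]
This vector has norm at most $C\sqrt D$, and Lemma \ref{l:def}(b) gives \eqref{eq:k}.

Choose $T$ such that \eqref{eq:k} holds and $\EE<\eta/2$ on $[T,+\infty)$, and set
\begin{equation}\label{eq:psi}
\psi(s)=2C_1\varphi(s/2)+2\sqrt{2C_1s}.
\end{equation}
Let $t\ge T$ and $\EE(t)>0$. If $C_1D>\EE/2$, then $\sqrt{2C_1/\EE}\sqrt D\ge1$. Otherwise $\EE/2\le k-E_\infty<\eta$, and $C_1\varphi'(\EE/2)\sqrt D\ge1$ by concavity. In both cases (a) holds.

(b) We use the summation device of \cite{AB}. Let $j\ge T+1$ and $\EE(j)>0$. By (a) and monotonicity, $D\ge\psi'(\EE(j))^{-2}$ on $[j-1,j]$, so $\psi'(\EE(j))\ge d_{j-1}^{-1/2}$. By concavity,
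\[
\psi(\EE(j))-\psi(\EE(j+1))\ge\frac{d_j}{\sqrt{d_{j-1}}}\ge2\sqrt{d_j}-\sqrt{d_{j-1}} .
\]
The inequality between the outer terms is trivial if $\EE(j)=0$. Summation gives $\sum_{j\ge m}\sqrt{d_j}\le\sqrt{d_{m-1}}+\psi(\EE(m))$. Finally, $\sqrt{d_{m-1}}\le\sqrt{\EE(m-1)}\le\psi(\EE(m-1))$.
\end{proof}

Lemma \ref{l:KL} will give $\dot y\in L^1$, and from it the convergence of $x=-(v+by)/a$. To control $\dot x$ we need one of the following conditions.
\begin{itemize}
\item[(V1)] $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho<1/\gamma$; for instance, $f$ is convex.
\item[(V2)] $\nabla\Phi$ is $L$-Lipschitz and $\gamma L<|1-a|$.
\item[(V3)] $\Phi$ is of class $C^2$ and $\nabla^2\Phi$ is locally Lipschitz.
\end{itemize}
Condition (V3) involves neither $f$ nor the parameters, and the next two lemmas are devoted to it. Under (V3), the error estimate for the trapezoidal rule provides $M>0$ such that
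\begin{equation}\label{eq:trap}
\big|h(w')-h(w)-\tfrac12\ip{\nabla h(w)+\nabla h(w')}{w'-w}\big|\le M\|w'-w\|^3
\end{equation}
on a ball containing the range of $x$. We work with
\[
\Psi=\Delta+\frac b{2a}\|v\|^2,\qquad 0\le\Psi\le D .
\]

\begin{lemma}\label{l:two}
Assume (V3).
\begin{enumerate}
\item[(a)] If $0\le s<t$ and $\delta=t-s\le1$, then
\[
\HH(\Psi;s,t)\ge\frac b{4a}\VV(v;s,t)-M\|x(t)-x(s)\|^3-\frac{\delta^2}4\big(\Delta(t)-\Delta(s)\big)-\delta^3\big(\Delta(s)+\Delta(t)\big).
\]
\item[(b)] The function $\Psi(t)+\frac{C_0}2t^2$ is convex for some $C_0>0$, and $\|\dot\Delta\|_{L^\infty(T,+\infty)}\to0$ as $T\to+\infty$.
\item[(c)] At almost every $t$ the function $\Psi$ has a second order Taylor expansion, and
\[
\ddot\Psi+3\dot\Psi+C\Psi\ge\big(ab-12M\|\dot x\|\big)\|\dot x\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{l:en}(b),
\[
\Delta_w(t)-\Delta_w(s)=\int_s^t\big(\ip{p-w}{\dot x}-\Delta\big)\,d\tau .
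\]
By Lemma \ref{l:en}(a), the left side is at least $-(1-e^{-\delta})\Delta(s)$ for $w=p(s)$, and at least $-(e^\delta-1)\Delta(t)$ for $w=p(t)$. We average these two inequalities and use $1-e^{-\delta}\le\delta-\frac{\delta^2}2+\delta^3$ and $e^\delta-1\le\delta+\frac{\delta^2}2+\delta^3$. With $\hat p=\frac12(p(s)+p(t))$ we obtain
\begin{equation}\label{eq:HHD}
\HH(\Delta;s,t)+\frac{\delta^2}4\big(\Delta(t)-\Delta(s)\big)+\delta^3\big(\Delta(s)+\Delta(t)\big)\ge\int_s^t\ip{\hat p-p}{\dot x}\,d\tau .
\end{equation}
Insert $p=\nabla h(x)+v$ on the right. By \eqref{eq:trap}, the part coming from $\nabla h(x)$ is at least $-M\|x(t)-x(s)\|^3$. Let $\hat v=\frac12(v(s)+v(t))$. Since $\dot x=-(\dot v+bv)/a$ and $\int_s^t\ip{\hat v-v}{\dot v}=0$, the part coming from $v$ equals $\frac ba\int_s^t\ip{v-\hat v}v$. Expanding the squares shows that
\[
\frac ba\int_s^t\ip{v-\hat v}v\,d\tau+\HH\Big(\frac b{2a}\|v\|^2;s,t\Big)=\frac b{4a}\VV(v;s,t).
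\]
So (a) follows by adding $\HH(\frac b{2a}\|v\|^2;s,t)$ to both sides of \eqref{eq:HHD}.

(b) Since $x$ and $\Delta$ are bounded and Lipschitz, (a) gives $\HH(\Psi;s,t)\ge-C_0\delta^3/12$ for some $C_0$. This proves the convexity. Next, let $W$ be any function such that $W+\frac{C_0}2t^2$ is convex and $0\le W\le\sigma$ on $[T,+\infty)$, where $0<\sigma\le1$. At points of differentiability $t\ge T+1$ we have $W(t\pm\sqrt\sigma)\ge W(t)\pm\sqrt\sigma\,\dot W(t)-\frac{C_0}2\sigma$. Hence
\begin{equation}\label{eq:slope}
|\dot W|\le(1+C_0)\sqrt\sigma\quad\text{almost everywhere on }[T+1,+\infty).
\end{equation}
Apply this to $\Psi$, which tends to $0$, and use $\dot\Delta=\dot\Psi-\frac ba\ip v{\dot v}$, where $v\to0$ and $\dot v$ is bounded.

(c) The expansion exists almost everywhere by (b). At such a point at which $x$, $v$ and $\Delta$ are differentiable, divide (a) by $\delta^3/12$ and let $\delta\downarrow0$. This gives
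\[
\ddot\Psi\ge\frac{2b}a\|\dot v\|^2-12M\|\dot x\|^3-3\dot\Psi+\frac{3b}a\ip v{\dot v}-24\Delta .
\]
Since $\dot v=-a\dot x-bv$, Young's inequality yields $\frac{2b}a\|\dot v\|^2+\frac{3b}a\ip v{\dot v}\ge ab\|\dot x\|^2-C\|v\|^2$.
\end{proof}

Inequality (c) is useful only at times at which $\dot x$ is already known to be small. The next lemma identifies such times.

\begin{lemma}\label{l:touch}
Assume (V3), suppose that $x(t)$ converges, and put $\lambda=ab/(32M)$. There are $\kappa>0$ and $T_0\ge1$ with the following property. If $t\ge T_0$ and, for some $m\in\R$,
\[
\Psi(t+s)\le\Psi(t)+ms+\frac\kappa2s^2\qquad\text{for all }|s|\le1,
\]
then $\|x(t+s)-x(t)\|\le\lambda|s|$ for all $|s|\le1$.
\end{lemma}

\begin{proof}
Otherwise there are $t_k\to+\infty$ and $m_k\in\R$ for which the hypothesis holds with $\kappa=1/k$ and the conclusion fails. Then
\[
\rho_k=\max\big\{|s|:\ |s|\le1,\ \|x(t_k+s)-x(t_k)\|\ge\lambda|s|\big\}
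\]
is positive, and $\rho_k\to0$ because $x$ converges. For $|s|\le1/\rho_k$ define
\begin{gather*}
X_k(s)=\frac{x(t_k+\rho_ks)-x(t_k)}{\rho_k},\qquad V_k(s)=\frac{v(t_k+\rho_ks)-v(t_k)}{\rho_k},\\
W_k(s)=\frac{\Psi(t_k+\rho_ks)-\Psi(t_k)-m_k\rho_ks}{\rho_k^2}\le\frac{s^2}{2k}.
\end{gather*}
The $X_k$ are uniformly Lipschitz and vanish at $0$. Since $\dot v+a\dot x=-bv\to0$, we have $V_k+aX_k\to0$ locally uniformly. The convex functions $W_k(s)+\frac{C_0}2s^2$ vanish at $0$ and are at most $\frac{C_0+1}2s^2$, so they are locally uniformly bounded. Along a subsequence, therefore, $X_k\to X$, $V_k\to-aX$ and $W_k\to W$ locally uniformly on $\R$. The limits satisfy $W\le0$ and, by the choice of $\rho_k$,
\begin{equation}\label{eq:X}
X(0)=0,\qquad\max\{\|X(-1)\|,\|X(1)\|\}\ge\lambda,\qquad\|X(s)\|\le\lambda|s|\ \text{ for }|s|>1 .
\end{equation}

Fix $s<t$, apply Lemma \ref{l:two}(a) on $[t_k+\rho_ks,t_k+\rho_kt]$ and divide by $\rho_k^3$. The two terms containing $\Delta$ tend to $0$, by Lemma \ref{l:two}(b) and because $\Delta\to0$. Hence
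\[
\HH(W;s,t)\ge\frac{ab}4\VV(X;s,t)-M\|X(t)-X(s)\|^3 .
\]
If $\|X(t)-X(s)\|\le2\lambda(t-s)$, then $M\|X(t)-X(s)\|^3\le4\lambda M\,\VV(X;s,t)$, and so
\begin{equation}\label{eq:good}
\HH(W;s,t)\ge\frac{ab}8\VV(X;s,t)\ge0 .
\end{equation}
By \eqref{eq:X}, for each fixed $s$ and all large $\ell$ this applies to the intervals $[s-\ell,s+\ell]$, $[s-\ell,s]$ and $[s,s+\ell]$. Lemma \ref{l:liou} shows that $W$ is constant. Then \eqref{eq:good} gives $\VV(X;-\ell,\ell)=0$ for large $\ell$. Thus $X$ is constant, which contradicts \eqref{eq:X}.
\end{proof}

We can now bound the velocity by a local average of the dissipation.

\begin{lemma}\label{l:vel}
Suppose that $x(t)$ converges and that one of (V1), (V2), (V3) holds. Then there is $C>0$ such that, for all integers $j\ge0$,
\[
\int_j^{j+1}\|\dot x\|^2\,dt\le C\Big(e^{-j}+\int_0^{+\infty}e^{-|t-j|}D(t)\,dt\Big).
\]
\end{lemma}

\begin{proof}
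It suffices to consider large $j$. Put $\chi(t)=e^{-|t-j|}$.

Under (V1), $g$ is $\mu$-strongly convex with $\mu=1-\gamma\rho$, so $\partial g^*$ is single-valued and $\mu^{-1}$-Lipschitz. Hence
\[
\|\dot x\|\le\|z-u\|+\|u-x\|\le(1+\mu^{-1})\|p-q\|\le(1+\mu^{-1})\sqrt D .
\]

Under (V2), let $\mu=|1-a|-\gamma L$ and let $\pm$ be the sign of $1-a$. From $p=(1-a)x-\gamma\nabla\Phi(x)-by$ and Lemma \ref{l:en}(d) we get
\[
\pm(\dot\Delta+\Delta)\ge\mu\|\dot x\|^2-b\|v\|\|\dot x\|\ge\frac\mu2\|\dot x\|^2-C\|v\|^2 .
\]
Multiply by $\chi$, integrate over $[0,+\infty)$, and use $|\int\chi\dot\Delta|\le e^{-j}\Delta(0)+\int\chi\Delta$.

Now assume (V3), and take $\lambda,\kappa,T_0$ from Lemma \ref{l:touch}. Choose $\sigma\in(0,1]$ with $3(1+C_0)\sqrt\sigma+4\sigma\le\kappa/2$, and then $T\ge T_0$ with $\Psi\le\sigma$ on $[T,+\infty)$. Define $U$ by requiring that $U(t)-\frac\kappa2t^2$ be the least concave majorant of $\Psi(t)-\frac\kappa2t^2$ on $[T,+\infty)$. Since $\sigma-\frac\kappa2t^2$ is a concave majorant, $0\le\Psi\le U\le\sigma$. On the open set $N=\{t>T:U(t)>\Psi(t)\}$ the least concave majorant is locally affine, so $\ddot U=\kappa$ there.

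The continuous function $U+\frac{C_0}2t^2$ has a local supporting line from below at every $t>T$. On $N$ this is clear. Outside $N$ it holds because the function is touched from below by the convex function $\Psi+\frac{C_0}2t^2$. Hence $U+\frac{C_0}2t^2$ is convex on $(T,+\infty)$. As $U-\frac\kappa2t^2$ is concave, $U$ has a Lipschitz derivative there.

For $t\in N$ with $t>T+1$, estimate \eqref{eq:slope} and the choice of $\sigma$ give
\[
\ddot U+3\dot U-4U\ge\kappa/2 .
\]
For $t\notin N$ with $t>T+1$ and for $|s|\le1$ we have $\Psi(t+s)\le U(t+s)\le\Psi(t)+\dot U(t)s+\frac\kappa2s^2$. At almost every such $t$, Lemma \ref{l:touch} gives $\|\dot x\|\le\lambda$. Also $\dot U=\dot\Psi$ and $\ddot U\ge\ddot\Psi$ there, because $U-\Psi$ attains its minimum. Since $12M\lambda\le ab/2$, Lemma \ref{l:two}(c) yields
\[
\ddot U+3\dot U-4U+(C+4)\Psi\ge\frac{ab}2\|\dot x\|^2 .
\]
As $\dot x$ is essentially bounded, the two cases combine to
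\begin{equation}\label{eq:U}
c\|\dot x\|^2\le\ddot U+3\dot U-4U+CD\qquad\text{almost everywhere on }[T+1,+\infty).
\end{equation}
Let $j>T+1$. Integrating by parts on $[T+1,+\infty)$ and using $|\dot\chi|=\chi$ and $U\ge0$, we find
\[
\int\chi\ddot U=\int\chi U-2U(j)+O(e^{-j}),\qquad\int\chi\dot U\le\int\chi U .
\]
Thus $\int\chi(\ddot U+3\dot U-4U)\le Ce^{-j}$. Multiplying \eqref{eq:U} by $\chi$ and integrating completes the proof.
\end{proof}

The main result follows. It imposes no relation between $a$, $b$ and $\gamma$.

\begin{theorem}\label{th:main}
Let $a,b,\gamma>0$ and let $f$ be proper and lower semicontinuous and satisfy \eqref{eq:pb}. Let $(x,y)$ be a trajectory of \eqref{eq:sys} with $x$ bounded, and assume (K1) or (K2).
\begin{enumerate}
\item[(a)] We have $\dot y\in L^1([0,+\infty);\R^n)$ and $\dot y(t)\to0$. There is $\bar x\in\R^n$ such that
\[
\lim_{t\to+\infty}x(t)=\bar x,\qquad\lim_{t\to+\infty}y(t)=-\frac ab\bar x,\qquad0\in\partial f_\gamma(\bar x)+\partial^\circ\Phi(\bar x).
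\]
\item[(b)] If one of (V1), (V2), (V3) holds, then $\dot x\in L^1([0,+\infty);\R^n)$.
\item[(c)] If one of (V1), (V2), (V3) holds and the trajectory is exact, which is automatic under (V1), then $\bar x\in\prox_{\gamma f}(\bar x-\gamma\bar\xi)$ for some $\bar\xi\in\partial^\circ\Phi(\bar x)$. Consequently $0\in\partial f(\bar x)+\partial^\circ\Phi(\bar x)$, which for $\Phi$ of class $C^1$ means that $\bar x\in\crit(f+\Phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:taily}
\int_m^{+\infty}\|\dot y\|\,dt\le\sqrt{a/b}\,\sum_{j\ge m}\sqrt{d_j},
\end{equation}
which is finite by Lemma \ref{l:KL}(b). So $y$ converges. Since $v=-ax-by\to0$, the curve $x$ converges to some $\bar x$, and $y\to-\frac ab\bar x$. Choose $t_i\to+\infty$ such that $D(t_i)\to0$ and $\xi(t_i)\to\bar\xi\in\partial^\circ\Phi(\bar x)$. Then $u(t_i)\to\bar x$ and $q(t_i)\to\bar x-\gamma\bar\xi$. Hence $\bar x-\gamma\bar\xi\in\partial g(\bar x)=\bar x+\gamma\partial f_\gamma(\bar x)$.

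(b) By (a), Lemma \ref{l:vel} applies and gives
\[
\int_j^{j+1}\|\dot x\|\,dt\le C\Big(e^{-j/2}+\sum_{i\ge0}e^{-|i-j|/2}\sqrt{d_i}\Big).
\]
Sum over $j\ge2m$, treating the indices $i<m$ and $i\ge m$ separately. For every integer $m\ge0$ we obtain
\begin{equation}\label{eq:tailx}
\int_{2m}^{+\infty}\|\dot x\|\,dt\le C\Big(e^{-m/2}+\sum_{i\ge m}\sqrt{d_i}\Big)<+\infty .
\end{equation}

(c) By (b) there are $t_i\to+\infty$ such that $z(t_i)\in\prox_{\gamma f}(p(t_i))$, $\dot x(t_i)\to0$, and $\xi(t_i)$ converges to some $\bar\xi\in\partial^\circ\Phi(\bar x)$. Then $z(t_i)\to\bar x$ and $p(t_i)\to\bar x-\gamma\bar\xi$. The graph of $\prox_{\gamma f}$ is closed, and the claim follows.
\end{proof}

\begin{remark}\label{r:comp}
Theorem \ref{th:main} contains the convergence theorem of \cite{BC}. For convex $f$ we have $f_\gamma=f$, and (V1) holds. At the points $(w,w,-\frac abw)$ the function \eqref{eq:H} has value $(f+\Phi)(w)$ and subdifferential $\partial(f+\Phi)(w)\times\{0\}\times\{0\}$. So the KL property of $H$ implies (K1), with the same exponent if there is one. The statement $\dot x(t)\to0$ of \cite{BC} follows from (c) and the continuity of the right side of \eqref{eq:BC}.

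Furthermore, \eqref{eq:param} implies $a+\gamma L<1$. Indeed, put $\ell=\gamma L$. The second inequality in \eqref{eq:param} gives $a<1$, and then the first gives $b\ell<a$. If we had $1-a\le\ell$, the second would yield
\[
\tfrac a2(2-a+\ell)<b\big(1-a-\tfrac{a\ell}2\big)\le b\ell\big(1-\tfrac a2\big)<\tfrac a2(2-a),
\]
which is impossible.
\end{remark}

\begin{remark}\label{r:bd}
The curve $x$ is bounded if $\dom f$ is bounded, because $z=\dot x+x$ is then bounded. It is also bounded if $x_0\in\dom f$ and $f_\gamma+\Phi$ is coercive. To see this, take $r(0)=g(x_0)$. The computations in Lemma \ref{l:en}(a),(b) are local in time, and now give $\Delta_w\ge0$ for all $w\in\R^n$. Thus $r\ge g(x)$ and $\gamma(f_\gamma+\Phi)(x(t))\le E(t)\le E(0)$.

If $\nabla\Phi$ is $L$-Lipschitz with $\gamma L<1$, then coercivity of $f+\Phi$ implies that of $f_\gamma+\Phi$. Indeed, $h$ is then $(1-\gamma L)$-strongly convex, and the inequality $g(w)\ge\ip{\nabla h(w)}w-g^*(\nabla h(w))$ gives
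\[
(f_\gamma+\Phi)(w)\ge\inf_{w'}\Big\{(f+\Phi)(w')+\frac{1-\gamma L}{2\gamma}\|w'-w\|^2\Big\}.
\]
\end{remark}

For semi-algebraic data (K2) holds, and the proximal hull disappears from the statements. Theorem \ref{th:main}, Proposition \ref{p:ex} and Remark \ref{r:bd} give the following.

\begin{corollary}
Let $f$ be proper, lower semicontinuous, bounded below and semi-algebraic, let $\Phi$ be semi-algebraic, and let $a,b,\gamma>0$.
\begin{enumerate}
\item[(a)] If $\Phi$ is of class $C^3$, then every exact trajectory with $x$ bounded has finite length, and $x(t)$ converges to a critical point of $f+\Phi$.
\item[(b)] Let $\Phi$ be of class $C^2$ with $L$-Lipschitz gradient, let $a+\gamma L<1$, and let $f+\Phi$ be coercive. Then for all $x_0\in\dom f$ and $y_0\in\R^n$ an exact trajectory exists. Every such trajectory has finite length, and $x(t)$ converges to a critical point of $f+\Phi$.
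\end{enumerate}
\end{corollary}

\subsection{Convergence rates}

The exponential and polynomial rates of \cite{BC} persist in our setting.

\begin{theorem}
In the situation of Theorem \ref{th:main}, suppose either that (K1) holds and $f_\gamma+\Phi$ has exponent $\theta$ at $\bar x$, or that $f$ and $\Phi$ are semi-algebraic. In the second case let $\theta$ be the exponent which Lemma \ref{l:def}(b) provides for the function $K$ in the proof of Lemma \ref{l:KL}. Then there are $c,C>0$ such that, for all large $t$,
\[
\Big\|y(t)+\frac ab\bar x\Big\|\le\begin{cases}Ce^{-ct}&\text{if }\theta\le\frac12,\\[2pt] C\,t^{-\frac{1-\theta}{2\theta-1}}&\text{if }\theta>\frac12.\end{cases}
\]
If one of (V1), (V2), (V3) holds, the same bounds hold for $\|x(t)-\bar x\|$.
\end{theorem}

\begin{proof}
An exponent can always be increased, so assume $\theta\ge\frac12$. Since $\omega(x)=\{\bar x\}$, we may take $\varphi(s)=Cs^{1-\theta}$ in the proof of Lemma \ref{l:KL}. By \eqref{eq:psi}, $\psi(s)\le Cs^{1-\theta}$ and $\psi'(s)\le Cs^{-\theta}$ for small $s$. Lemma \ref{l:KL}(a) then gives $\dot\EE=-D\le-c\,\EE^{2\theta}$ for almost all large $t$. Integration yields $\EE(t)\le Ce^{-ct}$ if $\theta=\frac12$, and $\EE(t)\le Ct^{-1/(2\theta-1)}$ otherwise. By Lemma \ref{l:KL}(b), $\sum_{j\ge m}\sqrt{d_j}\le C\,\EE(m-1)^{1-\theta}$. It remains to apply \eqref{eq:taily} and \eqref{eq:tailx} with $m=\lfloor t/2\rfloor$.
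\end{proof}

We do not list a case of convergence in finite time. For convex $f$ and Lipschitz $\nabla\Phi$ the vector field of \eqref{eq:BC} is Lipschitz, so a nonconstant trajectory never reaches an equilibrium.

\subsection{Sharpness of the assumptions}

\begin{example}[The coupling $a>0$ is needed]
Let $f$ be the indicator function of the unit circle in $\R^2$, and let $\Phi=\frac1{2\gamma}\|\cdot\|^2$. Then (K2) and (V3) hold. For $a=0$ and $y\equiv0$ the argument of the proximal operator vanishes, so the exact inclusion reads $\|\dot x+x\|=1$. It has the periodic solution $x(t)=\frac1{\sqrt2}(\cos t,\sin t)$. For the same data and any $a,b>0$, all trajectories converge by Theorem \ref{th:main} and Remark \ref{r:bd}.
\end{example}

\begin{example}[Exact trajectories need not exist if $a+\gamma L>1$]
Let $f$ be the indicator function of $\{-1,1\}\subset\R$, let $\Phi(w)=\frac L2w^2$, and suppose that $\mu:=a+\gamma L-1>0$. Then $p=-\mu x-by$. An exact trajectory starting at $(0,0)$ would satisfy $|z|=1$ and $z\in\partial|\cdot|(p)$. For almost every small $t>0$ this gives
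\[
\frac d{dt}|p|=z\dot p=-\mu+z(\mu x-bv)\le-\frac\mu2,
\]
which is incompatible with $p(0)=0$. The constant curve $(0,0)$ is a trajectory of \eqref{eq:sys}, and its limit lies outside $\dom f$. So exactness cannot be omitted in Theorem \ref{th:main}(c).
\end{example}

\begin{example}[A H\"older continuous Hessian does not suffice]
Given $\beta\in(0,1)$, we construct data satisfying (K1), with $\nabla^2\Phi$ bounded and $\beta$-H\"older continuous, and a bounded exact trajectory of infinite length whose limit lies outside $\dom f$.

Take $a=b=\gamma=1$, so that $p=-\nabla\Phi(x)-y$. Write the points of $\R^3$ as $(w,s)\in\mathbb C\times\R$, and let $f$ be the indicator function of the cylinder $|w|=1$. Fix an integer $N\ge2$ with $\frac{2N-2}{2N+1}\ge\beta$, and put $\zeta(t)=\exp(ie^{Nt})$. For $\alpha<N$, integration by parts shows that the improper integral $I_\alpha(t)=\int_t^{+\infty}e^{\alpha\tau}\zeta(\tau)\,d\tau$ exists and that, as $t\to+\infty$,
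\[
I_\alpha(t)=\frac iNe^{(\alpha-N)t}\zeta(t)+\frac{i(\alpha-N)}NI_{\alpha-N}(t)=O(e^{(\alpha-N)t}).
\]
In particular $\int_t^{+\infty}I_1=O(e^{(1-2N)t})$. The curves $X=-e^{-t}I_1$ and $Y=-e^{-t}\int_t^{+\infty}I_1$ therefore satisfy
\[
\dot X+X=\zeta,\qquad\dot Y+X+Y=0,\qquad X^{(j)}=O(e^{(j-1)Nt}),\qquad Y^{(j)}=O(e^{(j-2)Nt})\quad(j\ge0).
\]
Let $\chi_0\in C_c^\infty(\mathbb C)$ be equal to $1$ near $0$, and set
\[
P(w,t)=-\chi_0\big(e^{Nt}(w-X(t))\big)\ip{Y(t)}{w-X(t)}+\int_t^{+\infty}\ip Y{\dot X}\,d\tau .
\]
At $w=X(t)$ we have $\nabla_wP=-Y(t)$ and $\partial_tP=0$. On the support of the cutoff, $|w-X(t)|=O(e^{-Nt})$. Hence, uniformly in $w$, we have $P=O(e^{-2Nt})$, and the derivatives of $P$ of order $j\in\{1,2,3\}$ are $O(e^{(j-3)Nt})$.

Let $\chi_1\in C_c^\infty(\R)$ be equal to $1$ on $[-2,2]$. Put $Q(w,s)=\chi_1(s)P(w,-2\log s)$ for $s>0$, and $Q=0$ for $s\le0$. As $s\downarrow0$, uniformly in $w$, the derivatives of $Q$ of order at most two are $O(s^{2N-2})$, and those of order three are $O(s^{-3})$. So $Q$ is of class $C^2$ with bounded Hessian. Consider two points at distance $d$, and let $s>0$ be the larger of their last coordinates. The Hessians at these points differ by at most $Cs^{2N-2}$, and also by at most $Cds^{-3}$ if $d\le s/2$. Thus $\nabla^2Q$ is H\"older continuous with exponent $\frac{2N-2}{2N+1}$, and hence with exponent $\beta$.

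Now take
\[
\Phi(w,s)=\tfrac34s^2+Q(w,s),\qquad x(t)=\big(X(t),e^{-t/2}\big),\qquad y(t)=\big(Y(t),-2e^{-t/2}\big).
\]
Then $\dot y+x+y=0$, $p=(0,\frac12e^{-t/2})$ and $\dot x+x=(\zeta,\frac12e^{-t/2})\in\prox_f(p)$. So $(x,y)$ is an exact trajectory, and $x(t)\to0$. For $|w|\le1$ the proximal hull is $f_1(w,s)=\frac12(1-|w|^2)$. Hence $f_1+\Phi$ is of class $C^2$ near the origin, which is a nondegenerate critical point, and (K1) holds with exponent $\frac12$. However, $\|\dot x(t)\|\to1$ and $0\notin\dom f$. The conclusions of both Theorem \ref{th:main}(b) and Theorem \ref{th:main}(c) fail.
\end{example}

\end{document}
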